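# From First Order to Every Order: The State and Depth Mamba Needs for Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random Markov chains of order $k$ over $S$ symbols, the Bayes-optimal predictor is Laplacian smoothing. Bondaschi et al. (2025) proved that a simplified Mamba layer, MambaZero, represents it exactly when $k=1$, and left higher orders open. We settle the question for all $k$ and $S$. With their output normalization, one Mamba layer with convolution window $k+1$ and a state of $S^k(S-1)+4$ numbers computes the estimator exactly, on sequences of every length. The window is optimal, and the state size is optimal up to the additive constant $4$. With fewer than $S^k(S-1)$ numbers the loss stays bounded away from the optimum, even at infinite precision. For MambaZero itself the answer is different: one single-head layer fails for every $k\ge2$. With $h$ heads per layer and unlimited width, the depth it needs is $\Theta\big(1+(k-1)\log S/\log(h+1)\big)$.

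## 1 Introduction

Selective state space models such as Mamba (Gu and Dao, 2023; Dao and Gu, 2024) compress their input into a state of fixed size. Random Markov chains give a precise test of what such a state can do in context. Each sequence has its own transition kernel, and the best predictor is a known function of the transition counts, the add-$\beta$ or Laplacian estimator.

Bondaschi et al. (2025) observed that a trained single-layer Mamba tracks this estimator at every order they tested. Their main theorem covers first order: one MambaZero layer, with window $2$ and a state of $2S^2$ numbers, represents the estimator exactly. For higher orders they give a finite-precision lower bound but no construction. This leaves the following question.

> **Can one Mamba layer represent Laplacian smoothing of every order, and what resources does this take?**

Throughout, $K=S^k(S-1)$ denotes the number of free parameters of an order-$k$ kernel. Our contributions are as follows.

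- One Mamba layer with window $k+1$ and state size $K+4$ represents the estimator exactly, for all $S$, $k$ and $\beta$ (Theorem 1).
- The window cannot be shortened, and the state size cannot go below $K$. The latter bound holds for the training loss and assumes nothing about precision (Theorem 2).
- The first-order theorem does not extend to a single MambaZero layer. We determine, up to absolute constants, the depth at which it does extend (Theorem 3).
- With a softmax output, one Mamba layer approximates the estimator at a width logarithmic in the sequence length (Theorem 4).

### 1.1 Related Work

The random Markov task comes from Edelman et al. (2024). For transformers, higher orders are well understood. Rajaraman et al. (2024) represent the conditional $k$-gram with three layers and Ekbote et al. (2025) with two. D'Angelo et al. (2026) obtain add-$\beta$ smoothing as a limit of two-layer models. These constructions attend to the entire past. For Mamba, Huang et al. (2025) and Koren et al. (2026) bound the sizes needed for associative recall with single-token keys. The closest result to ours is the first-order theorem of Bondaschi et al. (2025). We reuse their idea of counting with the decay switched off, and the last layer of our deep construction is their key–query lookup.

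Several of our tools are classical. Transition counts obey flow conservation (Whittle, 1955), and shifted ReLUs interpolate through a triangular system (Zhang et al., 2017). Dimension counting in o-minimal structures was applied to neural networks by Sontag (1997); see Kratsios et al. (2026) and Dooley et al. (2026) for recent capacity bounds on real-valued models. Our depth bound counts terms in the spirit of the path decomposition of Dong et al. (2021). The one-layer obstruction is a version of the XOR argument of Minsky and Papert (1969).

## 2 Problem setup

We write $x_s^t=(x_s,\dots,x_t)$, denote concatenation by juxtaposition, and let $\mathbf 1$ be the all-one vector.

### 2.1 Input data: Random Markov chains

Fix $\mathcal X=\{0,\dots,S-1\}$ with $S\ge2$, an order $k\ge1$, and $\beta>0$. The kernel $P$ has independent rows $P_\sigma\sim\mathrm{Dir}(\beta\mathbf 1)$, one for each context $\sigma\in\mathcal X^k$. The first $k$ tokens are independent and uniform. Afterwards, $x_{t+1}\sim P_{x_{t-k+1}^t}$.

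### 2.2 Mamba architecture

We use the models of Bondaschi et al. (2025). A token $x_t$ is embedded as $\boldsymbol x_t=\boldsymbol e_{x_t}\in\mathbb R^d$. The **Mamba** layer computes

$$
\begin{aligned}
\Delta_t&=\mathrm{softplus}(\langle \boldsymbol w_\Delta,\boldsymbol x_t\rangle+\delta), & a_t&=\exp(-a\Delta_t),\quad a\ge0,\\
\tilde{\boldsymbol x}_t&=\Delta_t\,\mathrm{ReLU}(\mathrm{conv}_X(W_X\boldsymbol x)_t), & H_t&=a_tH_{t-1}+\tilde{\boldsymbol x}_t\boldsymbol b_t^\top\in\mathbb R^{ed\times N},\\
\boldsymbol b_t&=\mathrm{ReLU}(\mathrm{conv}_B(W_B\boldsymbol x)_t), & \boldsymbol u_t&=\boldsymbol x_t+W_o\big[H_t\boldsymbol c_t\odot\mathrm{ReLU}(W_z\boldsymbol x_t)\big],\\
\boldsymbol c_t&=\mathrm{ReLU}(\mathrm{conv}_C(W_C\boldsymbol x)_t), & \boldsymbol v_t&=\boldsymbol u_t+W_2\big[\mathrm{ReLU}(W_1\boldsymbol u_t)\odot W_3\boldsymbol u_t\big],
\end{aligned}
$$

with $H_0=0$ and $\mathrm{logit}_t=W_\ell\boldsymbol v_t\in\mathbb R^S$. The MLP that produces $\boldsymbol v_t$ has $4d$ hidden units. The *state size* is $edN$.

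Convolutions are depthwise, have window $w$, and have no bias. Thus each output coordinate, or *channel*, has the form

$$\sum_{r=0}^{w-1}\gamma_r\langle\boldsymbol\omega,\boldsymbol x_{t-r}\rangle,\qquad \boldsymbol x_s=0\text{ for }s\le0. \tag{1}$$

**MambaZero** drops the ReLUs, the gate and the MLP, so that $\boldsymbol u_t=\boldsymbol x_t+W_oH_t\boldsymbol c_t$ and $\mathrm{logit}_t=W_\ell\boldsymbol u_t$. It keeps $\Delta_t$ and $a_t$. In a MambaZero of depth $L\ge1$ with $h\ge1$ heads, each of $L$ layers adds to the residual stream the outputs $W_oH_t\boldsymbol c_t$ of $h$ blocks with separate parameters. The original model has $L=h=1$.

As in the first-order theorem, the prediction is $f(x_1^t)=\mathrm{logit}_t/\|\mathrm{logit}_t\|_1$, with $0/0=0$, unless we specify a softmax output.

### 2.3 Learning task and optimal estimator

The loss at horizon $T$ is

$$\mathcal L_T(f)=-\frac1T\sum_{t=1}^T\mathbb E\log f(x_1^t)_{x_{t+1}}.$$

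We set it to $+\infty$ if some prediction up to time $T$ is not a probability vector.

For $z\in\mathcal X^{k+1}$, let $n_t(z)$ count the occurrences of $z$ in $x_1^t$. Put $\boldsymbol n_t=(n_t(x_{t-k+1}^t\,j))_{j\in\mathcal X}$ for $t\ge k$, and $\boldsymbol n_t=0$ for $t<k$. By Dirichlet conjugacy, the conditional law of $x_{t+1}$ given $x_1^t$ is the **Laplacian estimator**

$$\mathbb P^{(k)}_\beta(\cdot\mid x_1^t)=\frac{\boldsymbol n_t+\beta\mathbf 1}{\|\boldsymbol n_t\|_1+S\beta}.$$

It attains the minimum loss $\mathcal L_T^*$. A model *represents* the estimator if the two agree on all sequences and at all times $t\ge1$.

A class of models *has a loss gap* if there are $\varepsilon_0>0$ and $T_0$ such that $\mathcal L_T(f)\ge\mathcal L_T^*+\varepsilon_0$ for every $f$ in the class and every $T\ge T_0$. A loss gap rules out exact representation. It also rules out arbitrarily good approximation with weights tuned to $T$.

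## 3 How Mamba implements the Laplacian estimator of any order

### 3.1 Main theorem: one layer suffices

**Theorem 1.** *For every $S\ge2$, $k\ge1$ and $\beta>0$, there is a single-layer Mamba with*

$$d=S^k(S-1)+4,\qquad e=N=1,\qquad w=k+1,$$

*such that $\mathrm{logit}_t=\boldsymbol n_t+\beta\mathbf 1$ for all sequences and all $t\ge1$. In particular,*

$$D_{\rm KL}\big(\mathbb P_\beta^{(k)}(\cdot\mid x_1^t)\,\big\|\,f(x_1^t)\big)=0 .$$

**Remark.** At first order the state size is $S^2-S+4$, compared with $2S^2$ previously. Unlike the earlier construction, ours uses the layer's ReLUs and MLP. Theorem 3 shows that they cannot all be dropped when $k\ge2$. For binary chains we get $d=2^k+4$, close to the width $2^k$ that sufficed in the experiments of Bondaschi et al. (2025).

#### 3.1.1 Key mechanism and proof sketch

**Features.** A channel (1) applies the same scalar code to the token at every lag and has no bias. So one channel cannot in general detect one given context. We show that suitable rectified channels nevertheless *span* the indicators we need.

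**Counts.** The state need not hold all $S^{k+1}$ counts. The input is a walk on the de Bruijn graph, and the edges that begin with $0$ form a spanning tree plus a loop. We count only the other $K$ edges. Flow conservation recovers the rest from the length and endpoints of the walk. The four extra coordinates hold the length, the current context, the initial context and a constant.

**Readout.** The MLP uses the current context to choose a linear readout, and the initial context to remove the effect of padding. This fits within its $4d$ units. Appendix A gives the full proof.

### 3.2 Lower bound: the state size and window are optimal

**Theorem 2.** *Fix $d,e,N,w$, and consider all single-layer Mamba models of these sizes, with arbitrary real weights.*

1. *If $edN<S^k(S-1)$, the class has a loss gap.*
2. *If $w\le k$, no model in the class represents the Laplacian estimator. If also $(S,k)\ne(2,1)$, the class has a loss gap.*

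*Both loss gaps also hold with a softmax output.*

Hence the least window of an exact representation is $k+1$, and the least state size lies between $K$ and $K+4$.

The idea is to freeze a prefix and record the prediction after each of its $S^k$ continuations of length $k$. For a good predictor this table is close to $P$. A small state confines the table to a set of dimension less than $K$, which a random kernel misses. The proof is in Appendix B.

**Precision.** The lower bound of Bondaschi et al. (2025) concerns the product of dimension and bit precision, and assumes an almost-sure error guarantee. It allows arbitrary update maps. Theorem 2 uses the regularity of Mamba's update to bound the dimension itself, and needs only the average loss.

## 4 MambaZero: higher orders require depth

**Theorem 3.** *Let $S\ge2$, $k\ge1$, $\beta>0$ and $B=(k-1)\lceil\log_2S\rceil$.*

1. *A single-head MambaZero of depth $1+B$ represents the Laplacian estimator, with $d=S^k+S$, $e=1$, $w=k+1$ and $N\le S^k+2S$. For $k=1$ one can take $N=S$. With $h$ heads and sufficient width, depth $2+\lceil B/\lfloor\log_2(h+1)\rfloor\rceil$ suffices.*
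2. *There is an absolute constant $c>0$ such that the class of all MambaZero models with*
$$L\log(h+1)\le c\,(k-1)\log S$$
*has a loss gap. The class includes all values of $d,e,N,w$ and all real weights.*
3. *For $k\ge2$, no MambaZero with $L=h=1$ represents the estimator, whatever its dimensions and window.*

*Consequently, the least depth at which an $h$-head MambaZero represents the estimator is*

$$\Theta\Big(1+\frac{(k-1)\log S}{\log(h+1)}\Big),$$

*with constants independent of $S,k,h,\beta$.*

At $k=1$, part 1 is exactly the theorem of Bondaschi et al. (2025). Part 3 shows that first order is the only order at which their model is exact.

**Main idea.** A head weights all its channels by one scalar kernel. With one head we can therefore multiply all available features by one more bit of the context per layer. Conversely, a layer enlarges the space of available features by a factor of roughly $O(h)$, however wide it is. The proofs are in Appendix C.

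## 5 Beyond $L_1$ normalization

The construction adapts to the usual output layer, at the price of a small error.

**Theorem 4.** *For all $S,k,\beta,T$ and $\varepsilon\in(0,1]$, there is a single-layer Mamba with softmax output, $e=N=1$, $w=k+1$ and*

$$d=O\Big(S^{k+1}\big(1+\varepsilon^{-1/4}\log(1+T/\beta)\big)\Big),$$

*such that $D_{\rm KL}\big(\mathbb P_\beta^{(k)}(\cdot\mid x_1^t)\,\|\,f(x_1^t)\big)\le\varepsilon$ for all sequences and all $t\le T$.*

Here the MLP selects the relevant counts and takes their logarithms in a single step (Appendix D).

## 6 Conclusion

One Mamba layer represents Laplacian smoothing of every order, with the shortest possible window and a state within four numbers of the smallest possible. Single-head MambaZero instead needs depth linear in the order. We have not determined the exact minimum between $K$ and $K+4$, and our loss gaps are not explicit. The results concern representation; whether training finds these solutions remains open.

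## A Preliminaries and proof of Theorem 1

### A.1 Preliminaries

We use the following fact repeatedly.

**(T)** If $y_1<\lambda_1\le y_2<\lambda_2\le\dots\le y_m<\lambda_m$, then the functions $\mathrm{ReLU}(\lambda_i-y)$ form a basis of the functions on $\{y_1,\dots,y_m\}$. Indeed, their matrix of values is triangular with positive diagonal. The mirror statement holds for $\mathrm{ReLU}(y-\lambda_i)$.

**Lemma 1.** *Let $\mathcal A$ be a finite alphabet with a distinguished symbol $o$, and let $n\ge0$. Let $\mathcal W$ be the space of functions of $z=(z_0,\dots,z_n)\in\mathcal A^{n+1}$ that vanish whenever $z_0=o$. Then $\mathcal W$ is spanned by its elements of the form $\mathrm{ReLU}\big(\sum_i\gamma_i\phi(z_i)\big)$ with $\phi:\mathcal A\to\mathbb R$ and $\phi(o)=0$.*

*Proof.* Let $\phi$ send $o$ to $0$ and the other symbols to distinct primes. For positive $\lambda,g_1,\dots,g_n$, the function

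$$\mathrm{ReLU}\Big(\lambda\phi(z_0)-\sum_{i\ge1}g_i\phi(z_i)\Big)$$

lies in $\mathcal W$. On the set $\{z_0\ne o\}$, to which we now restrict, it equals $\phi(z_0)\,\mathrm{ReLU}(\lambda-\rho(z))$, where $\rho(z)=\sum_{i\ge1}g_i\phi(z_i)/\phi(z_0)\ge0$.

Choose $g$ outside finitely many hyperplanes, so that $\rho(z)=\rho(z^*)$ holds exactly when

$$\phi(z_i)\phi(z_0^*)=\phi(z_i^*)\phi(z_0)\quad\text{for all }i\ge1. \tag{2}$$

Fix $z^*$ and let $C$ be the set of $z$ satisfying (2). By (T), varying $\lambda$ shows that the span contains $\phi(z_0)1\{z\in C\}$.

If $z_0=z_0^*$, then (2) means $z=z^*$. If $z_0\ne z_0^*$, then by unique factorization (2) means that each pair $(z_i,z_i^*)$ equals $(o,o)$ or $(z_0,z_0^*)$. So $C$ does not depend on the choice of primes, and $z^*$ is its only element beginning with $z_0^*$.

Replace the prime $\phi(z_0^*)$ by an unused prime, repeat the argument, and subtract the two functions. The result is a nonzero multiple of $1\{z=z^*\}$. ∎

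View $z\in\mathcal X^{k+1}$ as an edge from $z_0^{k-1}$ to $z_1^k$. For $n\in\mathbb R^{\mathcal X^{k+1}}$ and $\sigma\in\mathcal X^k$, let $\partial n(\sigma)=\sum_in(i\sigma)-\sum_jn(\sigma j)$.

**Lemma 2.** *The vector $n$ is a linear function of $(n(z))_{z_0\ne0}$, $\sum_zn(z)$ and $\partial n$.*

*Proof.* It suffices to show that $n=0$ when all three vanish. In that case $n$ is supported on the edges $0\sigma$. Each vertex $\sigma\ne0^k$ is entered by exactly one such edge, and following these edges backwards reaches $0^k$. So they form a spanning tree together with the loop $0^{k+1}$. Since $\partial n=0$, removing leaves one at a time shows that $n$ vanishes on the tree. Its total is zero, so it vanishes on the loop too. ∎

### A.2 Proof of Theorem 1

Let the embeddings be the first $S$ standard basis vectors of $\mathbb R^{K+4}$; note that $S\le K$. Every function $\phi:\mathcal X\to\mathbb R$ is then linear in the embedding. Choose $a=0$, and make $\Delta_t$, $\boldsymbol b_t$, $\boldsymbol c_t$ and every gate coordinate equal to $1$. Then $\boldsymbol u_t=\boldsymbol e_{x_t}+W_oH_t$, and each coordinate of $H_t$ is the running sum of a channel

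$$\mathrm{ReLU}\Big(\sum_{0\le r\le k,\ r<t}\gamma_r\phi(x_{t-r})\Big),$$

whose $\phi$ and $\gamma$ we may choose freely.

For the analysis, set $x_s=0$ for $s\le0$. When $\phi(0)=0$, including these tokens does not change the channel. Define

$$\bar n_t(z)=\#\{1\le s\le t:x_{s-k}^s=z\},\qquad \boldsymbol m_t=(\bar n_t(z))_{z_0\neq0}\in\mathbb R^K,$$

$$q_t=\sum_{r=0}^{k-1}S^rx_{t-r},\qquad R_i=1+S+\dots+S^{i-1},\qquad p_t=q_{t\wedge k}+R_{t\wedge k},$$

where $t\wedge k=\min(t,k)$. Thus $q_t$ is the current context read in base $S$. For $t\le k$ we have $R_t\le p_t<R_{t+1}$. Hence $p_t$ determines the string $x_1^{t\wedge k}$, including its length, and $p_t<R_k$ exactly when $t<k$.

**Step 1: the state.** Apply Lemma 1 with $\mathcal A=\mathcal X$, $o=0$ and $n=k$. Here $\dim\mathcal W=K$, so we can take $K$ channels forming a basis of $\mathcal W$. Their running sums are an invertible linear image of $\boldsymbol m_t$.

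Put $\gamma_0^\circ=1$ and $\gamma_r^\circ=S^r-S^{r-1}$ for $1\le r<k$, so that $\gamma_0^\circ+\dots+\gamma_r^\circ=S^r$. The other four channels are as follows.

- Take $\phi\equiv1$ and $\gamma=(1,0,\dots,0)$. The running sum is $t$.
- Take $\phi\equiv1$ and $\gamma=(1,-1,0,\dots,0)$. The running sum is $1$.
- Take $\phi(x)=x$ and $\gamma=(\gamma^\circ,0)$. The pre-activation is nonnegative and equals $q_t-q_{t-1}+S^{k-1}x_{t-k}$. The running sum is $q_t+S^{k-1}\sum_zz_0\bar n_t(z)$, which is $q_t$ plus a linear function of $\boldsymbol m_t$.
- Take $\phi(x)=x+1$ and $\gamma=(\gamma^\circ,-S^k)$. For $t>k$ the pre-activation is at most $S\cdot S^{k-1}-S^k=0$. For $t\le k$ the negative term is absent. The running sum is therefore $\sum_{i=1}^{t\wedge k}S^{(t\wedge k)-i}(x_i+1)=p_t$.

So we can choose $W_o$ such that

$$\boldsymbol u_t=\boldsymbol e_{x_t}+(\boldsymbol m_t,\ t,\ 1,\ q_t,\ p_t). \tag{3}$$

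The embedding affects only the first $K$ coordinates. One coordinate equals $1$, so affine functions of $\boldsymbol u_t$ are linear.

Let $W_\ell$ project on the first $S$ coordinates. One MLP unit can then add $\mathrm{ReLU}(\ell(\boldsymbol u_t))\,\ell'(\boldsymbol u_t)\,\boldsymbol y$ to the logits, for any linear forms $\ell,\ell'$ and any $\boldsymbol y\in\mathbb R^S$.

**Step 2: selecting the counts.** Fix a context $\sigma$ with base-$S$ value $q$, and suppose $q_t=q$. The padded sequence is a walk from $0^k$ to $\sigma$. Hence $\partial\bar n_t=1_\sigma-1_{0^k}$ is fixed, and so is $\boldsymbol e_{x_t}$. By Lemma 2 and (3), there is a matrix $M_q$ such that, whenever $q_t=q$,

$$M_q\boldsymbol u_t=(\bar n_t(\sigma j))_{j\in\mathcal X}+\beta\mathbf 1-W_\ell\boldsymbol u_t .$$

By (T), there are matrices $M_i'$ with $M_q=\sum_{i=0}^{S^k-1}\mathrm{ReLU}(q-i+1)M_i'$ for all $0\le q<S^k$. Each term takes $S$ units. With $S^{k+1}$ units, logit $j$ therefore becomes $\bar n_t(x_{t-k+1}^t\,j)+\beta$.

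**Step 3: removing the padding.** For $t\ge k$,

$$\bar n_t(x_{t-k+1}^t\,j)-n_t(x_{t-k+1}^t\,j)=\sum_{s=1}^k1\{x_{s-k}^s=x_{t-k+1}^t\,j\}. \tag{4}$$

In base $S$, the two strings in the indicator have values $\lfloor q_k/S^{k-s}\rfloor$ and $Sq_t+j$. So they agree exactly when $0\le\xi<S^{k-s}$, where

$$\xi=p_t-R_k-S^{k-s}(Sq_t+j).$$

This is an integer and a linear function of $\boldsymbol u_t$. For integers $\xi$ and $b\ge1$,

$$1\{0\le\xi<b\}=\mathrm{ReLU}(\xi+1)-\mathrm{ReLU}(\xi)-\mathrm{ReLU}(\xi-b+1)+\mathrm{ReLU}(\xi-b).$$

Hence $4kS$ further units subtract (4) from logit $j$, for every $j$. Now $\mathrm{logit}_t=\boldsymbol n_t+\beta\mathbf 1$ for all $t\ge k$.

**Step 4: the first positions.** For $t<k$, the whole input is determined by $p_t\in\{1,\dots,R_k-1\}$. So is the difference between $\beta\mathbf 1$ and the logits built so far. By (T), this difference is a combination, with vector coefficients, of the units $\mathrm{ReLU}(i+1-p_t)$ for $1\le i<R_k$. We add these units. They vanish for $t\ge k$, so the logits are now correct at all times.

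**Step 5: the number of units.** We have used at most $S^{k+1}+4kS+S^k$ units, and $4d=4S^k(S-1)+16$ are available. For $S=2$, the required inequality is $8k\le2^k+16$, which holds for every integer $k\ge1$. For $S\ge3$, it follows from $kS\le S^k$ and $S+5\le4(S-1)$. ∎

**Remark.** The numbers $g_i,\lambda$ in Lemma 1 can be chosen rational. After rescaling the channels, $H_t$ is an integer vector with entries of size $O_{S,k}(t)$. Each entry thus takes only $\log_2t+O_{S,k}(1)$ bits.

## B Proof of Theorem 2

### B.1 A criterion for a loss gap

Call a set or map *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$. Maps built from arithmetic, $\exp$, $\log$ and finitely many comparisons are definable. This includes ReLU, softplus and both output layers.

This structure is o-minimal (Wilkie, 1996). Its definable sets therefore have a dimension with the following properties (van den Dries, 1998, Chapters 3–4).

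- **(D1)** Affine subspaces have their usual dimension. Taking definable subsets, definable images or closures does not increase dimension. A finite union has the largest dimension of its members.
- **(D2)** Dimension is additive under products. If all fibres over $\mathbb R^m$ of a definable subset of $\mathbb R^m\times\mathbb R^n$ have dimension at most $r$, the set has dimension at most $m+r$.
- **(D3)** A definable subset of $\mathbb R^n$ of dimension less than $n$ has Lebesgue measure zero.

The *response* of a predictor $f$ to a prefix $x$ is $Q_f(x)=(f(x\sigma))_{\sigma\in\mathcal X^k}\in\mathbb R^{S^{k+1}}$.

**Lemma 3.** *Let $Z\subseteq\mathbb R^m\times\mathbb R^{S^{k+1}}$ be definable, with every fibre $Z_\theta$ of dimension less than $K$. Consider the predictors $f$ for which a single fibre contains $Q_f(x)$ for all prefixes $x$ of length at least $k$. This class has a loss gap.*

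*Proof.* We may assume $Z\neq\emptyset$. Let $M=m+1$, and let $Y=\bigcup_\theta (Z_\theta)^M$. By (D1) and (D2), the closure of $Y$ has dimension at most $m+M(K-1)<MK$.

Draw independent kernels $P^1,\dots,P^M$ from the prior. Their joint law has a density on an affine space of dimension $MK$. By (D3), their Euclidean distance $\Gamma$ to $Y$ is almost surely positive.

Let $\mu(P)$ be the smallest entry of $P$, which is also almost surely positive. For every $\theta$ we have $\sum_i\mathrm{dist}(P^i,Z_\theta)^2\ge\Gamma^2$. Hence

$$\mathbb E\big[\mu(P)^k\,\mathrm{dist}(P,Z_\theta)^2\big]\ \ge\ \frac1M\,\mathbb E\big[\Gamma^2\min_i\mu(P^i)^k\big]=:\eta>0, \tag{5}$$

where $\eta$ does not depend on $\theta$.

Let $f$ belong to the class and have finite loss, and let $2k\le t\le T$. Given $P$ and $x_1^{t-k}$, each value of $x_{t-k+1}^t$ has probability at least $\mu(P)^k$. Pinsker's inequality and (5) give

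$$\mathbb E\,D_{\rm KL}\big(P_{x_{t-k+1}^t}\,\|\,f(x_1^t)\big)\ge\tfrac12\,\mathbb E\big[\mu(P)^k\,\|P-Q_f(x_1^{t-k})\|_2^2\big]\ge\eta/2 .$$

Let $\mathcal O_T$ be the loss of the oracle that knows $P$. Summing over $t$,

$$\mathcal L_T(f)-\mathcal O_T\ge(1-2k/T)\,\eta/2 .$$

On the other hand, the chain rule gives $\mathcal L_T^*-\mathcal O_T=I(P;x_1^{T+1})/T$. The counts $n_{T+1}$ are sufficient for $P$ and take at most $(T+2)^{S^{k+1}}$ values. So $\mathcal L_T^*-\mathcal O_T\le S^{k+1}\log(T+2)/T$. Thus $\mathcal L_T(f)-\mathcal L_T^*\ge\eta/4$ for all large $T$, uniformly in $f$. ∎

### B.2 State size

Let $\theta$ be the vector of weights. The response to $x_1^\tau$ is a definable function of $\theta$, the state $H_\tau$, and the last $w-1$ tokens (or the whole prefix, if it is shorter). These tokens range over a finite set.

Let $Z_\theta$ be the set of values of this function as the state ranges over $\mathbb R^{ed\times N}$ and the tokens range over that finite set. By (D1), $\dim Z_\theta\le edN<K$. Lemma 3 proves part 1. ∎

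### B.3 Window

By adding zero taps we may assume $w=k$. Write $a_t=\alpha(x_t)>0$. For $t\ge k$, write $\tilde{\boldsymbol x}_t\boldsymbol b_t^\top=G(x_{t-k+1}^t)$. Given a prefix of length $\tau\ge k$, put

$$\omega_s=\prod_{s<r\le\tau}\alpha(x_r),\qquad \rho=\omega_{k-1},\qquad \nu(\sigma)=\sum_{s=k}^\tau\omega_s1\{x_{s-k+1}^s=\sigma\}.$$

Then

$$H_\tau=\rho H_{k-1}+\sum_{\sigma\in\mathcal X^k}\nu(\sigma)G(\sigma). \tag{6}$$

For $y\in\mathcal X^{k-1}$, evaluate $\sum_{s=k-1}^\tau\omega_s1\{x_{s-k+2}^s=y\}$ in two ways: by the symbol before $y$, and by the symbol after it. Since $\omega_s=\alpha(x_{s+1})\omega_{s+1}$ for $s<\tau$, we obtain

$$\rho\,1\{y=x_1^{k-1}\}+\sum_i\nu(iy)=1\{y=x_{\tau-k+2}^\tau\}+\sum_j\alpha(j)\nu(yj). \tag{7}$$

For $k=1$, the string $y$ is empty and both indicators equal $1$.

These $S^{k-1}$ affine equations in $(\rho,\nu)$ have independent linear parts. Indeed, the coefficients $g(y)$ of a vanishing combination satisfy $g(x_1^{k-1})=0$ and $g(\sigma_2^k)=\alpha(\sigma_k)g(\sigma_1^{k-1})$ for all $\sigma$. Every $y$ is reached from $x_1^{k-1}$ by shifting in symbols, so $g=0$.

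Thus $(\rho,\nu)$ lies in an affine space of dimension $S^k+1-S^{k-1}$. This space depends only on $\theta$ and on the first and last $k-1$ tokens. By (6), the response is a definable function of these data and of $(\rho,\nu)$. Let $Z_\theta$ be the union, over the finitely many token choices, of the images of the solution spaces of (7). Then

$$K-\dim Z_\theta\ge S^{k-1}(S-1)^2-1 .$$

This is positive unless $(S,k)=(2,1)$, so Lemma 3 gives the loss gap.

It remains to exclude exact representation when $S=2$ and $k=w=1$.

- If $a=0$, the inputs $0101$ and $0011$ give the same state and end in the same token. Their Laplacian estimates differ.
- If $a>0$, feed in $0^t$. Then $\boldsymbol u_t$ is affine in $\zeta=\alpha(0)^t$, where $\alpha(0)<1$. For large $t$ the signs of all pre-activations and logits are constant, so $f(0^t)_1$ is a rational function of $\zeta$. If it tends to zero, it does so exponentially fast in $t$. It therefore cannot equal $\beta/(t-1+2\beta)$. ∎

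## C Proof of Theorem 3

### C.1 Construction

All blocks have $a=0$, and $\Delta_t=1$ unless stated otherwise. The stream has $S$ coordinates for the one-hot vector $E_t$ of $x_t$, which are never overwritten. It also has $S$ output coordinates and a workspace, both initially zero. A channel can output the constant $1$ by summing the coordinates of $E_t$.

For $F:\mathcal X^k\to\mathbb R$, let $F_t=F(x_{t-k+1}^t)$ for $t\ge k$, and $F_t=0$ for $t<k$. Call $F$ *primitive* if it depends only on the oldest symbol $\sigma_1$. Call it *stored* if a workspace coordinate holds $\sum_{s\le t}F_s$ at every time $t$.

In either case one channel can output $F_t$, and one can output $F_{t-1}$. For primitive $F$, it reads $E$ at lag $k-1$ or $k$. For stored $F$, it takes a difference at lags $(0,1)$ or $(1,2)$. The same holds for a linear combination of functions of one type. Stored functions will occur only when $k\ge2$, so window $k+1$ is enough.

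**One head.** Encode $\sigma_2,\dots,\sigma_k$ by bits $g_1,\dots,g_B$, each a function of one symbol. Let $U_0$ be the space of primitive functions, and let $U_l=U_{l-1}+g_lU_{l-1}$. Then $U_B$ contains the indicator of every context, so $U_B=\mathbb R^{\mathcal X^k}$.

Suppose $U_{l-1}$ has a basis of primitive and stored functions. Extend it to a basis of $U_l$ by products $g_lF$, with $F$ in the old basis. In layer $l$, let $\tilde{\boldsymbol x}_t$ list the corresponding values $F_t$. Let $\boldsymbol b_t$ be the bit $g_l$ of the current context, and let $\boldsymbol c_t=1$. This stores all the new products. After $B$ layers we have a basis $\mathcal B$ of $\mathbb R^{\mathcal X^k}$ with $S$ primitive and $S^k-S$ stored members. So $d=S^k+S$ suffices.

Write

$$1\{\sigma=\sigma'\}=\sum_{F,F'\in\mathcal B}G_{FF'}F(\sigma)F'(\sigma').$$

Split $G$ into four blocks according to the types of $F$ and $F'$. Their ranks are at most $S$, $S$, $S$ and $S^k-S$. For $k=1$ only the first block is present. Each rank-one term of a block takes one channel of $\boldsymbol b$ and one of $\boldsymbol c$. With the stated $N$, the last layer can therefore realize

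$$\langle\boldsymbol b_s,\boldsymbol c_t\rangle=\sum_{F,F'}G_{FF'}F_{s-1}F'_t=1\{s>k,\ t\ge k,\ x_{s-k}^{s-1}=x_{t-k+1}^t\}.$$

With $\tilde{\boldsymbol x}_s=E_s$ we get $H_t\boldsymbol c_t=\boldsymbol n_t$, which we write to the output coordinates. The map $W_\ell$ reads these coordinates and adds $\beta\langle\mathbf 1,E_t\rangle\mathbf 1=\beta\mathbf 1$.

**Several heads.** A first layer copies $E_{t-r}$, for $1\le r\le k-2$, into the stream by accumulating $E_{t-r}-E_{t-r-1}$. Split the $B$ bits into groups of at most $\lfloor\log_2(h+1)\rfloor$. For $t\ge k$, the binary value $\zeta\in\{0,\dots,h\}$ of each group is now a linear function of the current stream.

The functions $1$ and $\mathrm{ReLU}(\zeta-i)$, for $0\le i<h$, are a basis of the functions on $\{0,\dots,h\}$. Since $\mathrm{softplus}(\Lambda y)/\Lambda\to\mathrm{ReLU}(y)$, the functions $1$ and $\mathrm{softplus}(\Lambda(\zeta-i))$ are also a basis for some finite $\Lambda$.

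Devote one layer to each group. Its head $i$ uses $\Delta_t=\mathrm{softplus}(\Lambda(\zeta-i))$ and $\boldsymbol b_t=\boldsymbol c_t=1$, and stores the product of $\Delta_t$ with every current basis function. The new span contains the old span multiplied by every function of $\zeta$. After all groups the span is $\mathbb R^{\mathcal X^k}$, and the last layer is as before. This proves part 1. ∎

### C.2 Depth lower bound

Fix $L$ and $h$. We show that all responses of all such models lie in one definable set of small dimension.

Fix a model and a prefix of length $\tau$. Regard every quantity at positions up to $\tau+k$ as a function of the continuation $\sigma\in\mathcal X^k$. For each head, let $\hat{\boldsymbol x}$ be the output of $\mathrm{conv}_X$, and put

$$A_{s,r}=\exp\Big(-a\sum_{s<i\le r}\Delta_{\tau+i}\Big),\qquad \kappa_{s,r}=A_{s,r}\,\Delta_{\tau+s}\,\langle\boldsymbol b_{\tau+s},\boldsymbol c_{\tau+r}\rangle .$$

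These are scalar functions of $\sigma$. Unrolling the recurrence gives

$$H_{\tau+r}\boldsymbol c_{\tau+r}=A_{0,r}\,H_\tau\boldsymbol c_{\tau+r}+\sum_{s=1}^r\kappa_{s,r}\,\hat{\boldsymbol x}_{\tau+s}, \tag{8}$$

where $H_\tau$ does not depend on $\sigma$.

**Step 1: spanning lists.** We define lists $\mathcal V_{l,r}$ of functions of $\sigma$, for $0\le l\le L$ and $0\le r\le k$. Let $\mathcal V_{l,0}=(1)$. Let $\mathcal V_{0,r}$ consist of $1$ and the functions $1\{\sigma_i=j\}$ with $i\le r$ and $j\ne0$. For $l,r\ge1$, let $\mathcal V_{l,r}$ be the concatenation of

- $\mathcal V_{l,r-1}$ and $\mathcal V_{l-1,r}$;
- for each head of layer $l$, the lists $A_{0,r}\mathcal V_{l-1,r}$ and $\kappa_{s,r}\mathcal V_{l-1,s}$ for $1\le s\le r$.

We claim that after layer $l$, every stream coordinate at every position up to $\tau+r$ lies in the span of $\mathcal V_{l,r}$. This is clear if $l=0$ or $r=0$. For the inductive step, earlier positions are covered by $\mathcal V_{l,r-1}$. Convolutions are linear and causal, so the coordinates of $\hat{\boldsymbol x}_{\tau+s}$, $\boldsymbol b_{\tau+s}$ and $\boldsymbol c_{\tau+s}$ in layer $l$ lie in the span of $\mathcal V_{l-1,s}$, whatever the window. Equation (8) and the residual connection then cover position $\tau+r$.

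**Step 2: their lengths.** The lengths $D_{l,r}$ satisfy

$$D_{l,r}=D_{l,r-1}+D_{l-1,r}+h\Big(D_{l-1,r}+\sum_{s=1}^rD_{l-1,s}\Big).$$

We claim that $D_{l,r}\le6S(63h)^l(7/6)^r$. This holds for $D_{l,0}=1$, and for $D_{0,r}=1+r(S-1)$ because $(7/6)^r\ge1+r/6$. Since $\sum_{s\le r}(7/6)^{s-r}\le7$, the inductive step reduces to

$$\frac67+\frac{1+8h}{63h}\le1,$$

which holds for $h\ge1$. So every list has length at most $D=6S(63h)^L(7/6)^k$.

**Step 3: a description independent of width.** For each head of each layer $l$, record the following numbers.

- The decay parameter $a$.
- For each $r$, coefficients expressing the pre-activation of $\Delta_{\tau+r}$ in terms of $\mathcal V_{l-1,r}$.
- For each $s\le r$, a matrix expressing $\langle\boldsymbol b_{\tau+s},\boldsymbol c_{\tau+r}\rangle$ as a bilinear form in $\mathcal V_{l-1,s}$ and $\mathcal V_{l-1,r}$. It has at most $D^2$ entries, whatever $N$ is.

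Also record coefficients expressing the $S$ logits at position $\tau+k$ in terms of $\mathcal V_{L,k}$. The total number of recorded reals is

$$\Pi\le Lh(1+kD+k^2D^2)+SD\le4Lhk^2D^2 .$$

These numbers determine the lists layer by layer, and then the response. They do so through a definable map $\Phi:\mathbb R^\Pi\to\mathbb R^{S^{k+1}}$ that depends only on $S,k,L,h$. Every response of every model with these $L,h$ therefore lies in $\Phi(\mathbb R^\Pi)$, a set of dimension at most $\Pi$. If $\Pi<K$, Lemma 3 with $m=0$ gives a loss gap.

**Step 4: the threshold.** Suppose instead that $\Pi\ge K$. Since $K\ge S^{k+1}/2$,

$$S^{k-1}\le288\,Lh\,(63h)^{2L}\,k^2(49/36)^k .$$

Because $49/36<\sqrt2$, we have $k^2(49/36)^k\le C_1S^{(k-1)/2}$ for an absolute constant $C_1$. Hence

$$S^{(k-1)/2}\le288\,C_1Lh\,(63h)^{2L}\le(h+1)^{C_2L}$$

for an absolute constant $C_2$. Take $c=1/(3C_2)$. Then $L\log(h+1)\le c(k-1)\log S$ forces $\Pi<K$. Only finitely many pairs $(L,h)$ satisfy this condition, so they share one gap. This proves part 2. ∎

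### C.3 One layer fails at every higher order

Let $k\ge2$ and $L=h=1$. Consider prefixes $x=x_1^\tau$ that end in $\max(w,k)$ zeros, followed by two tokens $i,j\in\{0,1\}$. Let $g_x(i,j)$ be logit $1$ minus logit $0$ at time $\tau+2$. By (8),

$$g_x(i,j)=\rho(i,j)+A(i,j)\,\boldsymbol\lambda^\top H_\tau\,\boldsymbol c(i,j),$$

where $\rho$, $A>0$, $\boldsymbol\lambda$ and $\boldsymbol c$ do not depend on $x$. The convolution is linear, so $\boldsymbol c(i,j)$ is a function of $i$ plus a function of $j$. It follows that

$$\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,\frac{g_x(i,j)}{A(i,j)} \tag{9}$$

does not depend on $x$.

Take a strictly positive kernel for which $P_\sigma(1)-P_\sigma(0)$ has sign $(-1)^{i+j}$ at each of the four contexts $\sigma=0^{k-2}ij$. By the ergodic theorem, along almost every path the differences $n_t(\sigma1)-n_t(\sigma0)$ grow linearly with these signs. Appending boundedly many tokens to a long path does not change the signs.

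If the model represents the estimator, we thus obtain a prefix for which every term of (9) is positive. A kernel with the opposite signs gives a prefix for which every term is negative. This contradiction proves part 3. ∎

The final statement of Theorem 3 follows from parts 1 and 2 together with $L\ge1$.

## D Proof of Theorem 4

Use one-hot embeddings and the accumulating block of Appendix A.2. Now treat padding as a new symbol $o\notin\mathcal X$, and apply Lemma 1 to $\mathcal X\cup\{o\}$. A window that actually occurs contains $o$ only if it begins with $o$. Hence $S^{k+1}$ channels span the indicators $1\{t>k,\ x_{t-k}^t=z\}$. Their running sums give all the counts $n_t(z)$.

Let $I_t(\sigma)=1\{t\ge k,\ x_{t-k+1}^t=\sigma\}$. By the same argument, $S^k$ channels span the $I_t(\sigma)$, and $S^k$ more span the $I_{t-1}(\sigma)$. The difference of the two running sums is $I_t(\sigma)$.

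So with $O(S^{k+1})$ coordinates, $\boldsymbol u_t$ can hold the embedding, all counts, all $I_t(\sigma)$, and $S$ output coordinates equal to zero. The embedding supplies the constant $1$.

Let $\eta=\varepsilon^{1/4}$ and $J=\lceil\log(1+T/\beta)/\log(1+\eta)\rceil$. Interpolate $\log(1+y/\beta)$ linearly between the knots $y_i=\beta((1+\eta)^i-1)$, for $0\le i\le J$. On $[0,T]$ the interpolant has the form

$$g(y)=\sum_{i<J}\lambda_i\,\mathrm{ReLU}(y-y_i).$$

The interval $[y_i,y_{i+1}]$ has length $\eta(\beta+y_i)$. On it, the second derivative of $\log(1+y/\beta)$ lies in $[-(\beta+y_i)^{-2},0]$. Therefore

$$0\le\log(1+y/\beta)-g(y)\le\eta^2/8\qquad(0\le y\le T).$$

With $S^{k+1}J$ units, the MLP computes

$$(\mathrm{logit}_t)_j=\sum_\sigma\sum_{i<J}\lambda_i\,\mathrm{ReLU}\big(n_t(\sigma j)-y_i\big)\,I_t(\sigma)=g\big((\boldsymbol n_t)_j\big).$$

This fits in the stated $d$. Let $\pi=\mathbb P^{(k)}_\beta(\cdot\mid x_1^t)$. The softmax output is proportional to $\pi_j\exp(-\xi_j)$, with $\xi_j\in[0,\eta^2/8]$. By Hoeffding's lemma,

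$$D_{\rm KL}\big(\pi\,\|\,f(x_1^t)\big)=\mathbb E_\pi\xi+\log\mathbb E_\pi \exp(-\xi)\le\frac{(\eta^2/8)^2}{8}\le\varepsilon .\qquad∎$$
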